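# Heterogeneous tube model predictive control with a worst-case optimal vertex exponent for LPV systems with a constant input matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper quantifies the trade-off between complexity and domain of attraction in heterogeneously parameterized tube model predictive control (MPC). Linear parameter-varying (LPV) systems with compact convex constraints and a contractive polytopic terminal set are considered. It is shown that parameterization errors are discounted along the horizon at an explicit rate $\sigma<1$. For a constant input matrix, a fixed state dimension $n\ge2$ and scheduling sets with at most $q$ vertices, this yields a convex, recursively feasible and exponentially stabilizing scheme. Its domain contains $1-\varepsilon$ times the maximal one, for scheduling previews up to a length of order $\log(1/\varepsilon)$. Each cross section has $O(\varepsilon^{-s})$ vertices, where $1/s=2/(n-1)+\log(1/\sigma)/\log q$. In the worst case over systems, no polytopic tube has a smaller exponent, and both scenario trees and tubes with fixed facet normals need a strictly larger one. For polytopic constraints, a variant without cost minimization attains the same domain guarantee with off-line and per-sample work $O(\varepsilon^{-s-\alpha})$ for every $\alpha>0$, counting arithmetic operations and the sizes of auxiliary linear programs.

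## 1 Introduction

This paper studies predictive control of constrained systems $x(k+1)=A(\theta(k))x(k)+B(\theta(k))u(k)$, in which the present value of the scheduling variable $\theta$ is measured and its future values are uncertain. Scenario MPC assigns an input to every extreme scheduling trajectory, so its size is exponential in the horizon [2]. Tube MPC encloses the predicted states in sets of fixed complexity, at the price of a smaller domain of attraction (DOA) [3,4].

Hanema, Lazar and Tóth [1] unified these approaches by letting the parameterization vary along the horizon. Their main theorem gives conditions for recursive feasibility and asymptotic stability of such heterogeneously parameterized tube MPC (HpTMPC). It does not estimate the DOA. The benefit of heterogeneity is observed in two examples, and systematic design of the structure is left open. Later work developed other combinations of trees and tubes [5], configuration-constrained templates [6,7] and gain-scheduled policies [8]; see the survey [9].

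Existing results suggest two ways to reach the fraction $1-\varepsilon$ of the maximal DOA. First, backward reachable sets converge geometrically, as shown for time-invariant systems in [10,11]. With convergence rate $\sigma$ and $q$ scheduling vertices, a scenario tree then needs about $\varepsilon^{-s_{\rm S}}$ leaves. Second, the maximal invariant set can be approximated by a contractive polytope [12], and general polytope approximation requires about $\varepsilon^{-s_{\rm F}}$ faces [13]. Here

$$s_{\rm S}=\frac{\log q}{\log(1/\sigma)},\qquad s_{\rm F}=\frac{n-1}{2}.$$

To the author's knowledge, no tube design has been shown to improve on the smaller of these exponents. In this paper it is proven that, for a constant input matrix, the best worst-case exponent $s$ of polytopic tubes satisfies

$$\frac1s=\frac1{s_{\rm S}}+\frac1{s_{\rm F}}.\tag{1}$$

The first contribution, Theorem 1, adds a DOA estimate to the theorem of [1]. It applies to any structure with bounded one-step enclosure errors. The second and main contribution, Theorem 2, is a structure for constant $B$ that attains (1) with the algorithm and cost of [1]. Its decay rate is independent of $\varepsilon$, after a delay of order $\log(1/\varepsilon)$. The third contribution, Theorem 3, gives the matching lower bound and separates heterogeneous tubes from both extremes. Finally, Theorem 4 shows that for polytopic constraints the exponent $s$ also bounds the work of a stabilizing controller that does not minimize the cost.

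Several ingredients are borrowed. A tree followed by a tube is the architecture of [1,5], and the Lyapunov argument is standard [14]. Mixing the maximal set with a smaller invariant set appears in [11]. That lookahead discounts terminal errors is familiar from dynamic programming [15]. Lower bounds of a different kind, for Lyapunov functions of switched systems, are given in [16].

Sections 2 and 3 introduce the setting and the errors of a parameterization. Section 4 proves the general guarantees. The design, its optimality and its implementation are treated in Section 5. Sections 6 and 7 contain numerical examples and concluding remarks.

## 2 Preliminaries

### 2.1 Notation and basic definitions

The Euclidean norm is $|\cdot|$, its unit ball is $\mathbb B$, and $\mathbb B_\infty$ is the cube $\{\|x\|_\infty\le1\}$. A PC-set is compact, convex and has the origin in its interior. The Minkowski sum is $\oplus$. For convex $Z$ and $a,b\ge0$, the identity $aZ\oplus bZ=(a+b)Z$ is used repeatedly. The state dimension $n\ge2$ is fixed, and $d=n-1$. The symbols $c_1,c_2,\dots$ denote positive constants independent of $\varepsilon$.

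### 2.2 Problem setting

The system is

$$x(k+1)=A(\theta(k))x(k)+B(\theta(k))u(k),\tag{2}$$

where $A(\cdot)$ and $B(\cdot)$ are affine, and $x(k)\in\mathbb X$, $u(k)\in\mathbb U$, $\theta(k)\in\Theta$. Both $x(k)$ and $\theta(k)$ are measured.

**Assumption 1.**

(i) The sets $\mathbb X,\mathbb U$ are PC-sets, and $\Theta$ is a polytope with at most $q$ vertices, where $q\ge2$.

(ii) There are a polytopic PC-set $X_{\rm f}\subseteq\mathbb X$, a number $\lambda\in[0,1)$ and a law $K_{\rm f}:X_{\rm f}\times\Theta\to\mathbb U$, positively homogeneous in $x$, that steers $X_{\rm f}$ into $\lambda X_{\rm f}$ in one step for all $\theta\in\Theta$.

Let $\psi$ be the gauge function of $X_{\rm f}$, and let $\Psi(X)=\sup_{x\in X}\psi(x)$. Fix $R>1$ with $\mathbb X\subseteq RX_{\rm f}$, and define

$$\sigma=\frac{R-1}{R-\lambda}\in(0,1).$$

### 2.3 Scheduling tubes and the maximal domain

A *scheduling tube* $\mathbf\Theta=(\Theta_0,\dots,\Theta_{N-1})$ consists of nonempty polytopes in $\Theta$ with at most $q$ vertices each. The set $\Theta_0$ contains only the measured value. The relation $\mathbf\Theta^+\sqsubseteq\mathbf\Theta$ means that $\Theta_i^+\subseteq\Theta_{i+1}$ for $i\le N-2$. Define

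$$\operatorname{Pre}(Z|\Theta')=\{x\in\mathbb X\mid\forall\theta\in\Theta'\ \exists u\in\mathbb U:\ A(\theta)x+B(\theta)u\in Z\}.$$

**Lemma 1.** The operator $\operatorname{Pre}=\operatorname{Pre}(\cdot|\Theta')$ is monotone. For $t\in[0,1]$ and $\beta\ge1$,

$$(1-t)\operatorname{Pre}(Z)\oplus t\operatorname{Pre}(Z')\subseteq\operatorname{Pre}((1-t)Z\oplus tZ'),\qquad\operatorname{Pre}(\beta Z)\subseteq\beta\operatorname{Pre}(Z).$$

*Proof.* Monotonicity is immediate. For fixed $\theta$, admissible state-input pairs remain admissible under convex combination and under division by $\beta$. ∎

Let $C$ be the largest set with $C\subseteq\operatorname{Pre}(C|\Theta)$. It is compact and convex, contains $X_{\rm f}$, and equals $\operatorname{Pre}(C|\Theta)$. Put

$$C_N=C,\qquad C_i=\operatorname{Pre}(C_{i+1}|\Theta_i),\qquad\mathcal X^{\max}(\mathbf\Theta)=C_0.$$

Then $C\subseteq C_i\subseteq\mathbb X$. From outside $\mathcal X^{\max}(\mathbf\Theta)$, no causal controller can satisfy the constraints for all scheduling signals consistent with $\mathbf\Theta$.

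## 3 HpTMPC: fundamentals

### 3.1 Tube synthesis

A *structure* $\mathcal P_N$ specifies the admissible cross sections $X_i$ and control laws $K_i:X_i\times\Theta_i\to\mathbb U$ at each prediction step. All singletons in $\mathbb X$ are admissible at step zero. The image of $X_i$ is

$$\mathcal I_i=\{A(\theta)x+B(\theta)K_i(x,\theta)\mid x\in X_i,\ \theta\in\Theta_i\}.$$

**Definition 1.** A tube of admissible sets and laws is *feasible* for $(x,\mathbf\Theta)$ if $X_0=\{x\}$, $\mathcal I_i\subseteq X_{i+1}\cap\mathbb X$ for $i<N$, and $X_N\subseteq X_{\rm f}$. The DOA $\mathcal X_N(\mathbf\Theta)$ is the set of states for which a feasible tube exists.

The cost is that of [1]. For $c\ge1$, a norm $\|\cdot\|$ and weights $Q_{\rm x},Q_{\rm u}$ of full column rank, let

$$\ell(X,K,\Theta')=\sup_{X\times\Theta'}\big(\|Q_{\rm x}x\|^c+\|Q_{\rm u}K(x,\theta)\|^c\big),\qquad\bar\ell=\ell(X_{\rm f},K_{\rm f},\Theta).$$

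With $\ell_i=\ell(X_i,K_i,\Theta_i)$, the synthesis problem is

$$V(x,\mathbf\Theta)=\min_{\text{feasible tubes}}\ \sum_{i=0}^{N-1}\ell_i+\frac{\bar\ell}{1-\lambda^c}\Psi(X_N)^c.\tag{3}$$

**Algorithm 1** [1]. At time $k$, obtain $\mathbf\Theta_k$, with $\mathbf\Theta_k\sqsubseteq\mathbf\Theta_{k-1}$ if $k\ge1$. Solve (3) and apply $u(k)=K_0^\star(x(k),\theta(k))$.

### 3.2 Defects of a parameterization

For $t\in[0,1]$, introduce the following subsets of $\mathbb X$:

$$G_i(t)=(1-t)C_i\oplus tX_{\rm f},\qquad H_i(t)=(1-t)C_i\oplus\lambda tX_{\rm f}.$$

The sets $G_i(t)$ shrink from $C_i$ to $X_{\rm f}$ as $t$ increases. The next lemma shows that the margin gained in one step can either absorb an error or increase $t$.

**Lemma 2.**

(i) $G_i(t)\subseteq\operatorname{Pre}(H_{i+1}(t)|\Theta_i)$.

(ii) If $0\le\delta\le t'\le1$ and $t=\sigma t'+(1-\sigma)\delta$, then $H_i(t)\oplus(1-\lambda)\delta X_{\rm f}\subseteq G_i(t')$.

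*Proof.* Part (i) follows from Lemma 1 and Assumption 1(ii). For (ii), note that $t\le t'$ and $C_i\subseteq RX_{\rm f}$. The left-hand side therefore lies in

$$(1-t')C_i\oplus\big((t'-t)R+\lambda t+(1-\lambda)\delta\big)X_{\rm f}.$$

Since $(R-\lambda)t=(R-1)t'+(1-\lambda)\delta$, the coefficient of $X_{\rm f}$ equals $t'$. ∎

**Definition 2.** Numbers $0\le\delta_1\le\dots\le\delta_N\le1$ are *defects* of $\mathcal P_N$ on $\mathbf\Theta$ if the following holds. For every $i<N$, every $t\in[\delta_{i+1},1]$ and every admissible $X_i\subseteq G_i(t)$, there are admissible $K_i,X_{i+1}$ with

$$\mathcal I_i\subseteq X_{i+1}\subseteq H_{i+1}(t)\oplus(1-\lambda)\delta_{i+1}X_{\rm f}.$$

By Lemma 2(i), unrestricted sets and laws have zero defects. A defect thus measures only the error caused by the parameterization.

## 4 HpTMPC: closed-loop guarantees

### 4.1 Parameterization conditions

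**Assumption 2.** The minimum in (3) is attained whenever (3) is feasible. In addition:

(i) Let a tube be feasible for $(x,\mathbf\Theta)$, let $x^+$ be the successor of $x$ under $K_0$, and let $\gamma=\Psi(X_N)$. For every $\mathbf\Theta^+\sqsubseteq\mathbf\Theta$, the structure contains a tube from $x^+$ that satisfies the image inclusions of Definition 1 and

$$\ell_i^+\le\ell_{i+1}\quad(i\le N-2),\qquad\ell_{N-1}^+\le\gamma^c\bar\ell,\qquad X_N^+\subseteq\lambda\gamma X_{\rm f}.$$

(ii) There are $\hat V,\bar v>0$ such that, whenever (3) is feasible, $V\le\hat V$, and also $V\le\bar v\psi(x)^c$ if $x\in X_{\rm f}$.

The shift condition of [1] implies (i). If $V$ is bounded, $X_{\rm f}$ lies in the DOA and tubes can be scaled down, then (ii) follows by the scaling argument of [1]. Fix $\underline\ell\in(0,\bar v)$ with $\|Q_{\rm x}x\|^c\ge\underline\ell\,\psi(x)^c$ for all $x$.

### 4.2 Domain of attraction and stability

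**Theorem 1.** Let Assumption 1 hold.

(i) If $\mathcal P_N$ has defects $\delta_1,\dots,\delta_N$ on $\mathbf\Theta$, then

$$(1-t_0)\mathcal X^{\max}(\mathbf\Theta)\subseteq\mathcal X_N(\mathbf\Theta)\subseteq\mathcal X^{\max}(\mathbf\Theta),\qquad t_0=\sigma^N+(1-\sigma)\sum_{i=1}^N\sigma^{i-1}\delta_i.$$

(ii) If Assumption 2 holds and $x(0)\in\mathcal X_N(\mathbf\Theta_0)$, then Algorithm 1 is recursively feasible, the constraints are satisfied, and

$$\psi(x(k))\le\Gamma\mu^{\max\{0,k-\bar k\}}\psi(x(0)).\tag{4}$$

Here $\mu=(1-\underline\ell/\bar v)^{1/c}$, $\Gamma=\max\{R,(\bar v/\underline\ell)^{1/c}\}$ and $\bar k=\hat V/\underline\ell$.

*Proof of (i).* Define

$$t_N=1,\qquad t_i=\sigma t_{i+1}+(1-\sigma)\delta_{i+1}.\tag{5}$$

This gives the stated $t_0$. Since the defects are nondecreasing, backward induction gives $\delta_{i+1}\le t_i\le t_{i+1}$. By Definition 2 and Lemma 2(ii), any admissible $X_i\subseteq G_i(t_i)$ has an admissible successor in $G_{i+1}(t_{i+1})\subseteq\mathbb X$. As $G_N(1)=X_{\rm f}$, a feasible tube starts at every point of $G_0(t_0)\supseteq(1-t_0)C_0$. Conversely, backward induction shows that any feasible tube satisfies $X_i\cap\mathbb X\subseteq C_i$.

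*Proof of (ii).* The tube of Assumption 2(i) is feasible. Its last stage cost and its terminal cost sum to at most $\gamma^c\bar\ell/(1-\lambda^c)$. The optimal values therefore satisfy

$$V_{k+1}\le V_k-\underline\ell\,\psi(x(k))^c.$$

Hence $X_{\rm f}$ is first reached at a time $k_0\le\bar k$. For $k<k_0$, it holds that $\psi(x(k))\le R\le R\psi(x(0))$.

For $k\ge k_0$, it holds that $V_k\le V_{k_0}\le\bar v$. Thus $V_k\le\bar v\psi(x(k))^c$, whether or not $x(k)\in X_{\rm f}$, and so $V_{k+1}\le\mu^cV_k$. The bounds $\underline\ell\,\psi(x(k))^c\le V_k$ and $\psi(x(k_0))\le\psi(x(0))$ now give (4). ∎

## 5 HpTMPC: an optimal parameterization

From here on, $B$ is constant. Theorem 1 suggests predicting exactly at the early steps, where errors are discounted least.

### 5.1 The structure

The following vertex interpolation is standard [3].

**Lemma 3.** Let $X=\operatorname{conv}\{\bar x^l\}$, $\Theta'=\operatorname{conv}\{\theta^j\}$ and $u^{l,j}\in\mathbb U$. There is a law on $X\times\Theta'$ whose image lies in $\operatorname{conv}\{A(\theta^j)\bar x^l+Bu^{l,j}\}$. Its stage cost is at most $\max_{l,j}(\|Q_{\rm x}\bar x^l\|^c+\|Q_{\rm u}u^{l,j}\|^c)$.

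*Proof.* Choose convex weights with $x=\sum_la_l\bar x^l$ and $\theta=\sum_jb_j\theta^j$. Put $K(x,\theta)=\sum_{l,j}a_lb_ju^{l,j}$, and use bilinearity of $A(\theta)x$ and convexity of the cost. ∎

By [13, Theorem 1.1], a convex body of unit diameter in $\mathbb R^n$ is within Hausdorff distance $\omega$ of a polytope with $O(\omega^{-d/2})$ faces of all dimensions, uniformly in the body. Apply this, after scaling, to $C\oplus\omega\mathbb B$, with $\omega$ the largest number such that $2\omega\mathbb B\subseteq(1-\lambda)\delta X_{\rm f}$. For $\delta\in(0,1/2]$, this gives a polytope $P$ with $O(\delta^{-d/2})$ faces and

$$C\subseteq P\subseteq C\oplus(1-\lambda)\delta X_{\rm f}.\tag{6}$$

Every face of $P\oplus X_{\rm f}$ is a sum of faces, so this polytope also has $O(\delta^{-d/2})$ faces.

**Definition 3.** For $m\ge1$ and $\delta\in(0,1/2]$, let $N=m+1+\lceil\log\delta/\log\sigma\rceil$. In the structure $\mathcal P(m,\delta)$, the laws are unrestricted and all cross sections lie in $\mathbb X$. For $1\le i\le m$, the set $X_i$ is the convex hull of at most $q^{i-1}$ points. For $i>m$,

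$$X_i=z_i\oplus a_iP\oplus b_iX_{\rm f},\qquad a_i,b_i\ge0.$$

Compared with the scenario/homothetic structure of [1], the tail has a second shape $P$. For $k\le m$, let $\operatorname{Pre}_k$ be the composition of the predecessor operators for $\Theta_k,\dots,\Theta_{m-1}$, with $\operatorname{Pre}_m$ the identity. By Lemma 3, $\operatorname{Pre}_0(X_{\rm f})$ is the DOA of scenario MPC with horizon $m$.

### 5.2 Main result

**Theorem 2.** Let Assumption 1 hold, let $B$ be constant, and let $\varepsilon\in(0,1/2]$. With $s$ from (1), use $\mathcal P(m,\delta)$ with

$$m=\Big\lceil\frac{s\log(1/\varepsilon)}{\log q}\Big\rceil,\qquad\delta=\tfrac12\varepsilon^{2s/d}.\tag{7}$$

(i) The horizon is $O(\log(1/\varepsilon))$, and every cross section has $O(\varepsilon^{-s})$ vertices. The constants depend only on $n,q,\lambda,R,X_{\rm f}$. Problem (3) is a convex program with $O(\varepsilon^{-s}\log(1/\varepsilon))$ variables.

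(ii) From every initial state in its DOA, Algorithm 1 is recursively feasible, satisfies the constraints and achieves (4). The numbers $\Gamma,\mu$ are independent of $\varepsilon$, and $\bar k=O(\log(1/\varepsilon))$.

(iii) If $\Theta_i=\Theta$ for $i\ge m$, then $\mathcal X_N(\mathbf\Theta)\supseteq(1-\varepsilon)\mathcal X^{\max}(\mathbf\Theta)$. More generally, for such scheduling tubes and arbitrary $m,\delta$,

$$\mathcal X_N(\mathbf\Theta)\supseteq(1-2\delta)\mathcal X^{\max}(\mathbf\Theta)\oplus2\delta\operatorname{Pre}_0(X_{\rm f}).\tag{8}$$

Thus the errors of the two parts multiply. If scenario MPC of depth $m$ loses a fraction $\varepsilon_{\rm S}$ of the maximal domain on a given system, the combined structure loses at most $2\delta\varepsilon_{\rm S}$.

*Proof of (i).* By (7), $q^m$ and $\delta^{-d/2}$ are both $O(\varepsilon^{-s})$. A tail section is generated by the points $z_i+a_ip+b_if$, where $p$ and $f$ are vertices of $P$ and $X_{\rm f}$. This proves the counts.

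Take as variables the parameters $(z_i,a_i,b_i)$ and one input for each pair of a generating point and a scheduling vertex. For $i\le m$, the generating points are the successors of those at step $i-1$. A point $y$ belongs to a tail section exactly when

$$\nu^\top(y-z_i)\le a_i\max_{p\in P}\nu^\top p+b_i\max_{f\in X_{\rm f}}\nu^\top f$$

for all facet normals $\nu$ of $P\oplus X_{\rm f}$. These inequalities are linear. Imposing all constraints and evaluating the cost at the generating points gives a convex program with a compact feasible set.

Sampling the laws of a feasible tube at these points gives a feasible point of no greater cost. Lemma 3 gives the converse. The program is therefore equivalent to (3), and the minimum is attained.

*Proof of (ii).* To verify Assumption 2(i), start from $X_0^+=\{x^+\}\subseteq X_1$. For $i<m$, apply $K_{i+1}$ at the generating points of $X_i^+$ and the vertices of $\Theta_i^+$. Let $X_{i+1}^+$ be the convex hull of the successors. It has at most $q^i$ generating points and lies in $X_{i+2}$. Lemma 3 supplies a law with $\ell_i^+\le\ell_{i+1}$.

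For $m\le i\le N-2$, use the restriction of $K_{i+1}$ and put $X_{i+1}^+=X_{i+2}$. Then $X_{N-1}^+=X_N\subseteq\gamma X_{\rm f}$. At the last step, use $K_{\rm f}$ and $X_N^+=\lambda\gamma X_{\rm f}$.

All cross sections lie in $\mathbb X$, so $\hat V=O(N)$. For $x\in X_{\rm f}$, generate the scenario points with $K_{\rm f}$ and use the tail sections $\lambda^i\psi(x)X_{\rm f}$. Stage $i$ then costs at most $(\lambda^i\psi(x))^c\bar\ell$. Hence Assumption 2(ii) holds with $\bar v=\bar\ell/(1-\lambda^c)$, and Theorem 1(ii) applies.

*Proof of (iii).* Here $C_i=C$ for $i\ge m$. By Lemmas 2(i) and 3, the steps $i\le m$ have defect zero. The later steps have defect $\delta$. Indeed, for $t\ge\delta$, (6) gives

$$H_i(t)\subseteq(1-t)P\oplus\lambda tX_{\rm f}\subseteq H_i(t)\oplus(1-\lambda)\delta X_{\rm f}\subseteq G_i(t)\subseteq\mathbb X.$$

Recursion (5) yields $t_m=\delta+(1-\delta)\sigma^{N-m}\le2\delta$. By (1) and (7), $t_0\le2\delta\sigma^m\le\varepsilon$. Theorem 1(i) proves the first claim.

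By the proof of that theorem, every scenario part with $X_m\subseteq G_m(2\delta)$ can be completed to a feasible tube. The DOA therefore contains $\operatorname{Pre}_0(G_m(2\delta))$, and Lemma 1 gives (8). ∎

### 5.3 Lower bounds

Let $A_j=A(\theta^j)$ for the vertices $\theta^j$ of $\Theta$.

**Definition 4.** An *infinite tube from $x$* is a sequence of polytopes with $X_0=\{x\}$ and the following property. For each $y\in X_i$ and each $j$, with only $j=1$ required at $i=0$, some $u\in\mathbb U$ gives $A_jy+Bu\in X_{i+1}\cap\mathbb X$.

A feasible polytopic tube for $(\{\theta^1\},\Theta,\dots,\Theta)$ becomes an infinite tube when its terminal set is repeated forever. The bounds below thus allow any horizon, any laws and any invariant polytopic terminal set, which counts as a cross section.

**Theorem 3.** Fix $n,q\ge2$, $\lambda\in[0,1)$ and $R>1$. Among the systems with constant $B$ that satisfy Assumption 1 with these data, the following hold.

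(i) For every $\alpha>0$, there are a system and a point $\bar x\in C$ with this property. For all small $\varepsilon$, every infinite tube from $(1-\varepsilon)\bar x$ has a cross section with $\Omega(\varepsilon^{-s+\alpha})$ vertices. Moreover, $X_i\subseteq X_{\rm f}$ implies $q^{i-1}=\Omega(\varepsilon^{-s_{\rm S}+\alpha})$.

(ii) For every small $\varepsilon$, there is a system, with $X_{\rm f}$ independent of $\varepsilon$, with this property. Suppose that an infinite tube starts at every point of $(1-\varepsilon)C$, and that all their cross sections are intersections of half-spaces with normals in one set $\mathcal N$. Then $\mathcal N$ has $\Omega(\varepsilon^{-s_{\rm F}})$ elements.

Both claims persist if $\mathbb U$ is replaced by any PC-set between $\mathbb U$ and $(1+\varepsilon)\mathbb U$, in particular by a polytope.

Part (ii) covers homothetic, elastic and configuration-constrained tubes with a fixed template. Both constructions use $B=-I$ and $A(\theta)=\sum_j\theta_jA_j$ on the unit simplex. They rest on the next lemma.

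**Lemma 4.** Suppose that each $A_j^{-\top}$ has Euclidean operator norm less than one and maps a cone $\mathcal K$ into itself. Let $h$ be continuous on $\mathbb R^n$ with $h(0)=0$, and suppose that

$$(p^+)^\top u\le h(p)-h(p^+)\qquad\text{for }p\in\mathcal K,\quad p^+=A_j^{-\top}p,\quad u\in\mathbb U.$$

Put $\Delta(p,y)=(1+\varepsilon)h(p)-p^\top y$. Every infinite tube from $x$ with inputs in $(1+\varepsilon)\mathbb U$ satisfies:

(a) $\Delta(p,y)\ge0$ for all $p\in\mathcal K$ and $y\in X_i$.

(b) For each $p\in\mathcal K$ and each word $w=(j_1,\dots,j_i)$ with $j_1=1$, some vertex $y_w$ of $X_i$ has $\Delta(p_w,y_w)\le\Delta(p,x)$, where $p_w=A_{j_i}^{-\top}\cdots A_{j_1}^{-\top}p$.

*Proof.* The hypothesis gives $\Delta(p^+,A_jy-u)\le\Delta(p,y)$. For (a), apply mode $1$ forever. The states stay in $\mathbb X$ and the vectors $p$ tend to zero, so $\Delta$ decreases to zero. For (b), follow the word $w$, and note that $\Delta(p_w,\cdot)$ is affine. ∎

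Number the coordinates $0,\dots,d$. Let $\Pi$ be the cyclic permutation $e_1\mapsto e_2\mapsto\dots\mapsto e_d\mapsto e_1$. Let $T(\varphi)$ rotate the $(e_0,e_1)$-plane by the angle $\varphi$.

*Proof of Theorem 3(i).* **The dynamics.** Choose $0<\varrho_0<\varrho<\sigma$ and $0<\kappa_0<\kappa<q^{-1/d}$. For a small $r>0$, put

$$E=\varrho\operatorname{diag}(1,\kappa\Pi),\qquad\varphi_j=j-\tfrac{q+1}2,\qquad A_j=T(r\varphi_j)E^{-\top}.$$

Let $h(p)=|Ep|$ and $g(p)=|p|-h(p)\ge(1-\varrho)|p|$. Since $p^+=T(r\varphi_j)Ep$, it holds that $h(p)-h(p^+)=g(p^+)$.

Let $\mathcal B\subset\mathbb R^d$ be the centered box with half-widths $\bar\xi_k=\frac12q^{1-(k-1)/d}$. Then $\kappa\bar\xi_k<\bar\xi_{k+1}$ for $k<d$, and $\kappa\bar\xi_d<\frac12$. Hence the similarities $L_j(\xi)=\kappa\Pi\xi+\varphi_je_1$ map $\mathcal B$ onto pairwise disjoint subsets of its interior. Write

$$A_j^{-\top}(1,r\xi)=\omega_j(\xi)\,(1,rf_j(\xi)).$$

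As $r\to0$, one has $\omega_j\to\varrho$ and $f_j\to L_j$ in $C^1(\mathcal B)$. For small $r$, the sets $f_j(\mathcal B)$ therefore lie in $\mathcal B$ at mutual distance at least $c_1$, and

$$\omega_j\ge\varrho_0,\qquad|f_j(\xi)-f_j(\xi')|\ge\kappa_0|\xi-\xi'|.\tag{9}$$

In particular, the cone $\mathcal K=\{\omega(1,r\xi)\mid\omega>0,\ \xi\in\mathcal B\}$ is invariant. The Hessians of $h(1,\cdot)$ and $g(1,\cdot)$ at zero are $\varrho\kappa^2I$ and $(1-\varrho\kappa^2)I$. For small $r$, both functions are strongly convex on $r\mathcal B$, and by homogeneity $g$ is convex on $\mathcal K$.

**The constraints.** Take $\mathbb X=[-\varrho,\varrho]^n$, $X_{\rm f}=\mathbb X/R$, and the PC-set

$$\mathbb U=\{u\mid|u|\le2+\sqrt n\,\|E^{-1}\|_2,\ \ p^\top u\le g(p)\ \ \forall p\in\mathcal K\}.$$

Lemma 4 then applies. For $x\in X_{\rm f}$, the input $u=A_jx-(\lambda\varrho/R)e_0$ leads into $\lambda X_{\rm f}$ and satisfies the norm bound. As $r\to0$, uniformly over $x\in X_{\rm f}$ and $p=(1,r\xi)$,

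$$p^\top u\to\frac{x_0}{\varrho}-\frac{\lambda\varrho}R\le\frac{1-\lambda\varrho}R,\qquad g(p)\to1-\varrho.$$

The inequality $(1-\lambda\varrho)/R<1-\varrho$ is equivalent to $\varrho<\sigma$. Thus $u\in\mathbb U$ for small $r$. Assumption 1 follows with $K_{\rm f}(x,\theta)=A(\theta)x-\psi(x)(\lambda\varrho/R)e_0$.

Next, $|\nabla h|\le\varrho$ and

$$A_j\nabla h(p)=p^+/|p^+|=\nabla h(p^+)+\nabla g(p^+).$$

Convexity and homogeneity of $g$ give $\nabla g(p^+)\in\mathbb U$. The convex hull of $\nabla h(\mathcal K)$ is therefore a controlled invariant subset of $\mathbb X$. In particular, $\bar x=\nabla h(e_0)=\varrho e_0\in C$.

**Counting vertices.** Fix $r$. Apply Lemma 4 with $p=e_0$ and $x=(1-\varepsilon)\bar x$, so that $\Delta(p,x)\le2\varepsilon$. For the $q^{i-1}$ words of length $i$, write $p_w=\omega_w(1,r\xi_w)$. By (9), $\omega_w\ge\varrho_0^i$. Considering the last position at which two words differ gives $|\xi_w-\xi_{w'}|\ge c_1\kappa_0^i$.

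Suppose that $y_w=y_{w'}=y$ for distinct words. The function $\xi\mapsto\Delta((1,r\xi),y)$ is nonnegative on $\mathcal B$ and strongly convex, uniformly in $y$ and $\varepsilon$. At $\xi_w$ and $\xi_{w'}$ it is at most $2\varepsilon\varrho_0^{-i}$. Evaluation at their midpoint gives $\varepsilon\ge c_2(\varrho_0\kappa_0^2)^i$.

For the largest $i$ that violates this inequality, $X_i$ consequently has at least

$$q^{i-1}\ge c_3\,\varepsilon^{-\log q/\log(1/(\varrho_0\kappa_0^2))}$$

vertices. The exponent tends to $-s$ as $\varrho_0\to\sigma$ and $\kappa_0\to q^{-1/d}$.

Finally, if $r$ is small, then $\Delta((1,r\xi),y)\ge\varrho(1-1/R)/2$ on $\mathcal B\times X_{\rm f}$. Hence $X_i\subseteq X_{\rm f}$ implies $c_4\varrho_0^i\le\varepsilon$, which gives the second claim.

*Proof of (ii).* Choose $0<\varrho<1-1/R$ and a polytope with $\mathbb B/R\subseteq X_{\rm f}\subseteq(1-\varrho)\mathbb B$. With $\tilde\Pi=\operatorname{diag}(1,\Pi)$, put

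$$\mathbb X=RX_{\rm f},\quad\mathbb U=(\varrho^{-1}-1)\mathbb B,\quad A_1=\varrho^{-1}\tilde\Pi,\quad A_j=\varrho^{-1}T(r)\tilde\Pi\ \ (j\ge2).$$

The law $u=A(\theta)x$ verifies Assumption 1, and $u=(1-\varrho)A(\theta)x$ shows that $\mathbb B\subseteq C$. Lemma 4 applies with $\mathcal K=\mathbb R^n$ and $h(p)=|p|$. Let $r=\Lambda\sqrt\varepsilon$, with a large constant $\Lambda$ fixed below.

Take a unit vector $v$ with $v_0\ge1/2$. Put $p=\tilde\Pi^{-1}v$ and consider a tube from $(1-\varepsilon)p$. Use the words of length $d+1$ in which mode $2$ occurs at most once and all other modes are $1$. The directions of $p_w$ are $v^0=v$ and the rotations of $v$ in the $(e_0,e_k)$-planes,

$$v^k=v+rb^k+O(r^2),\qquad b^k=v_0e_k-v_ke_0,\qquad1\le k\le d.$$

By Lemma 4, $X=X_{d+1}$ lies in $(1+\varepsilon)\mathbb B$ and contains points $y^k$ with $(v^k)^\top y^k\ge1+\varepsilon-2\varepsilon\varrho^{-n}$. It follows that $|y^k-v^k|\le c_5\sqrt\varepsilon$, with $c_5$ independent of $\Lambda$. Since $|y^k|=1+O(\varepsilon)$ and $|y^k-v|=O(r)$, also $v^\top y^k=1+O(r^2)$.

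Let $\bar y$ be the mean of $y^0,\dots,y^d$. The ray from $\bar y$ in direction $v$ leaves $X$ within distance $O(r^2)$. At the exit point, a constraint with unit normal $\nu\in\mathcal N$ and $\nu^\top v>0$ is active. Thus $\nu^\top(y^k-\bar y)\le O(r^2)$ for all $k$. These numbers sum to zero, so $\nu^\top(y^k-y^0)=O(r^2)$.

The same estimate holds with $v$ in place of $\nu$. It therefore holds for the component $z$ of $\nu$ orthogonal to $v$. Division by $r$ gives

$$|z^\top b^k|\le(2c_5/\Lambda)|z|+O(r).$$

For $z\perp v$, direct expansion gives $\sum_k(z^\top b^k)^2\ge v_0^2|z|^2\ge|z|^2/4$. With $\Lambda=8c_5\sqrt d$, this forces $|z|=O(r)$, and hence $|\nu-v|=O(\sqrt\varepsilon)$. So $\mathcal N$ is $O(\sqrt\varepsilon)$-dense in a fixed spherical cap of dimension $d$, which requires $\Omega(\varepsilon^{-d/2})$ elements.

In both parts, enlarging $\mathbb U$ preserves Assumption 1 and can only enlarge $C$. Lemma 4 already allows inputs in $(1+\varepsilon)\mathbb U$, which proves the last assertion. ∎

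### 5.4 Implementation

The program in Theorem 2 pairs vertices with facets, so it can have order $\varepsilon^{-2s}$ inequalities per step. It also presupposes the polytope $P$. This subsection removes both costs, at the price of not minimizing (3).

*Work* means the number of real arithmetic operations plus the total size of the linear programs (LPs) that are solved. Constants may now depend on the system. Every LP below either has size $\varepsilon^{-o(1)}$ or has a fixed number of variables.

For $D\subseteq D'$, a *$(D,D')$-oracle* receives a point $y$. It either correctly reports $y\in D'$, or returns a half-space that contains $D$ and excludes $y$.

Vaidya's cutting-plane method [17] is used in the following form. For a convex subset of a box of radius $R_0$ in $\mathbb R^J$, it either finds a point of the set or establishes that the set contains no ball of radius $\omega$. It makes $O(J\log(JR_0/\omega))$ separation queries, with polynomially many further operations.

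Maintaining inner and outer approximations to obtain nearly linearly many queries is an idea of Dong et al. [18]. The version needed here has a short direct proof.

**Lemma 5.** Fix $\rho\in(0,1]$, and let $\rho\mathbb B_\infty\subseteq D\subseteq D'\subseteq\rho^{-1}\mathbb B_\infty$ be convex. Let $Y\subseteq(\rho^{-1}\mathbb B_\infty)^M$ be the projection of the feasible set of an LP of size polynomial in $M$, and let $\tau\in(0,1/2]$. One can find polytopes $D_{\rm out}\supseteq D$ and $D_{\rm in}\subseteq D'$ such that

$$Y\cap D_{\rm out}^M\ne\emptyset\quad\Longrightarrow\quad Y\cap((1+\tau)D_{\rm in})^M\ne\emptyset.\tag{10}$$

This takes $O(M\log(M/\tau))$ calls to a $(D,D')$-oracle, and further work polynomial in $M$ and $\log(1/\tau)$.

*Proof.* The case $Y=\emptyset$ is trivial. Start with $D_{\rm out}=\rho^{-1}\mathbb B_\infty$ and $D_{\rm in}=\rho\mathbb B_\infty$. Put $Y_\tau=Y\oplus(\tau\rho/2)\mathbb B_\infty$ and $\mathcal A=Y_\tau\cap D_{\rm out}^M$. Let $\mathcal D$ consist of the pairs $(p,b)\in(\mathbb R^n)^M\times\mathbb R^M$ with $\|(p,b)\|_\infty\le2/\rho$ and

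$$p_l^\top z\le b_l\quad(z\in D_{\rm in},\ l\le M),\qquad p^\top y\ge\sum_lb_l+\tau\rho/8\quad(y\in Y_\tau).$$

Run two copies of Vaidya's method, on $\mathcal A$ and on $\mathcal D$, with pending queries $y$ and $(p,b)$. If either query is outside its set, an LP supplies a cut for that copy. Otherwise $p_l^\top y_l>b_l$ for some $l$, and the oracle is called at $y_l$.

If the oracle returns a half-space, intersect $D_{\rm out}$ with it; this cuts off $y$. If it accepts, add $y_l$ to the convex hull $D_{\rm in}$; this cuts off $(p,b)$. Each round advances one copy. The two sets only shrink, so all earlier cuts stay valid. For any fixed $c_6$, after $O(M\log(M/\tau))$ rounds one of the sets contains no ball of radius $c_6\tau/M$.

Suppose that (10) fails. Take $y^*\in Y\cap D_{\rm out}^M$ and $t=\tau\rho^2/4$. Then $\mathcal A$ contains the cube $(1-t)y^*\oplus t\rho\mathbb B_\infty$.

Also, $(1+\tau)D_{\rm in}\supseteq D_{\rm in}\oplus\tau\rho\mathbb B_\infty$, so the $\infty$-distance from $Y_\tau$ to $D_{\rm in}^M$ is at least $\tau\rho/2$. Some $p$ with $\|p\|_1=1$ separates these sets with that gap. Put $b_l=\max_{z\in D_{\rm in}}p_l^\top z+\tau\rho/(8M)$. The two families of inequalities defining $\mathcal D$ then hold with margins $\tau\rho/(8M)$ and $\tau\rho/4$. For small $c_6$, both sets thus contain a ball of radius $c_6\tau/M$, which is a contradiction. ∎

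Two results of Arya, da Fonseca and Mount [19, Theorem 2 and Lemma 5] are also needed. For fixed $n$ and $\alpha>0$ and inputs of size $M$, each of the following takes $O(M\log(1/\eta)+\eta^{-d/2-\alpha})$ operations.

- **(A)** Enclose the Minkowski sum of two polytopes by $O(\eta^{-d/2})$ half-spaces, increasing each directional width by at most a factor $1+\eta$.
- **(B)** Build a table for a point set. Given a direction, the table returns in $O(\log^2(1/\eta))$ operations two of the points whose width in that direction is at least $1-\eta$ times that of the set.

**Theorem 4.** Let Assumption 1 hold with constant $B$ and polytopic $\mathbb X,\mathbb U$, and let $\alpha>0$. For all small $\varepsilon$, there is a time-varying controller whose off-line work and work per sample are $O(\varepsilon^{-s-\alpha})$, with the following property.

Let $\mathbf\Theta$ be known at time zero, with $\Theta_i=\Theta$ for $i\ge m$ and $m$ from (7). If $\theta(k)\in\Theta_k$ for $k<m$ and $x(0)\in(1-\varepsilon)\mathcal X^{\max}(\mathbf\Theta)$, then the constraints are satisfied. Moreover, (4) holds with $\Gamma=R$, $\mu=\lambda$ and $\bar k=O(\log(1/\varepsilon))$.

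*Proof.* It suffices to treat $x(0)\in(1-\varepsilon)(1-\varepsilon/\sigma)\mathcal X^{\max}(\mathbf\Theta)$, because $\varepsilon$ can be reduced by a constant factor. Use $m,\delta,N,t_i$ from Theorem 2 and its proof. Put $\eta=c_7\delta/m$ with $c_7$ small, and $\tau=\varepsilon/(m(m+1))$.

**Off-line phase.** Set $Z_N=X_{\rm f}$ and $U=-B\mathbb U$. For $i=N-1,\dots,m$, compute $W_i$ with

$$(1+\eta)^{-1}(Z_{i+1}\oplus U)\subseteq W_i\subseteq Z_{i+1}\oplus U,$$

and put $Z_i=\{x\in\mathbb X\mid A_jx\in W_i\ \forall j\}$. The sums lie between two fixed balls around the origin. Thus (A), at accuracy proportional to $\eta$ and followed by scaling, supplies $W_i$. If $U$ is not full-dimensional, first add a small multiple of $\eta X_{\rm f}$ to it.

By Lemma 3, $Z_i\subseteq\operatorname{Pre}(Z_{i+1}|\Theta)$. Also, $G_i(t_i)\subseteq Z_i$ by backward induction. Indeed, for $x\in G_i(t_i)$, Lemma 2(i) gives $A_jx\in H_{i+1}(t_i)\oplus U$. For small $c_7$, Lemma 2(ii) gives

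$$(1+\eta)(H_{i+1}(t_i)\oplus U)\subseteq H_{i+1}(t_i)\oplus U\oplus(1-\lambda)\delta X_{\rm f}\subseteq Z_{i+1}\oplus U,$$

and hence $A_jx\in W_i$.

Write $Z_m=\{y\mid\nu_l^\top y\le1\ \forall l\}$, and build table (B) for the bounded vectors $\nu_l$, at accuracy proportional to $\eta$. For bounded $y$, it finds an index that maximizes $\nu_l^\top y$ up to an error $\eta/2$. This gives an $(S_k,S_{k+1})$-oracle for the sets $S_k=(1+\eta)^{k-m}Z_m$ and all $k<m$. As $\eta^{-d/2}=\varepsilon^{-s-o(1)}$, the off-line work is as claimed.

Lemma 2(ii) with $t'=2\delta$ and $t=(1+\sigma)\delta$ gives $H_m(t)\oplus(1-\lambda)\delta X_{\rm f}\subseteq Z_m$. For small $c_7$, this implies $H_m(t)\subseteq S_0$. Repeated use of Lemma 2 then yields

$$\operatorname{Pre}_0(S_0)\supseteq G_0(\sigma^{m-1}t)\supseteq(1-\varepsilon/\sigma)\mathcal X^{\max}(\mathbf\Theta).\tag{11}$$

**Oracles for the tree.** Let $\mathcal Q$ be a composition of $L$ consecutive predecessor operators, and suppose that a $(D,D')$-oracle is available. Given $x$, let $Y$ be the set of leaf vectors of depth-$L$ scenario trees rooted at $x$, with inputs in $\mathbb U$ and non-leaf nodes in $\mathbb X$. There are $M\le q^L$ leaves. By Lemma 3, for convex $Z$, one has $x\in\mathcal Q(Z)$ exactly when $Y\cap Z^M\ne\emptyset$.

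Apply Lemma 5 and test $x\in\mathcal Q(D_{\rm out})$ by an LP. If this LP is feasible, (10) and Lemma 1 give $x\in(1+\tau)\mathcal Q(D')$. Otherwise, its Farkas multipliers separate $x$ from $\mathcal Q(D_{\rm out})\supseteq\mathcal Q(D)$. This is a $(\mathcal Q(D),(1+\tau)\mathcal Q(D'))$-oracle.

Stacking blocks of length at most $\lceil\sqrt m\rceil$ gives an oracle for the pair

$$\operatorname{Pre}_{k+1}(S_k)\subseteq(1+\tau)^m\operatorname{Pre}_{k+1}(S_{k+1}).$$

All sets involved contain $X_{\rm f}/2$ and are uniformly bounded, so one $\rho$ serves throughout. Since $\log(1/\tau)=O(m)$, a block of length $L$ multiplies the work by $O(mq^L)$ and adds $q^{O(\sqrt m)}$. There are $O(\sqrt m)$ blocks, so the total work is $q^{m+O(\sqrt m\log m)}=\varepsilon^{-s-o(1)}$.

**On-line phase.** Let $\beta_k=(1-\varepsilon)(1+\tau)^{k(m+1)}$, which is at most one for $k\le m$. The controller maintains

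$$x(k)\in\beta_k\operatorname{Pre}_k(S_k),$$

which holds at $k=0$ by (11). For $k<m$, the set $Y=\{A(\theta(k))x(k)/\beta_k+Bu\mid u\in\mathbb U\}$ then meets $\operatorname{Pre}_{k+1}(S_k)$. Lemma 5 with $M=1$, followed by one LP, finds $u\in\mathbb U$ whose point of $Y$ lies in $(1+\tau)^{m+1}\operatorname{Pre}_{k+1}(S_{k+1})$. Applying $\beta_ku$ preserves the inclusion, so $x(m)\in Z_m$.

For $m\le k<N$, an LP in $u$ with $O(\eta^{-d/2})$ constraints steers the state into $Z_{k+1}$. As soon as the state is in $X_{\rm f}$, which occurs by time $N$, the law $K_{\rm f}$ is applied. Before that time $\psi(x(k))\le R$, and (4) follows. ∎

## 6 Numerical examples

The following values are evaluations of the bounds, not simulation results.

Let $n=3$, $q=4$, $\lambda=1/2$ and $R=3/2$. Then $\sigma=1/2$, $s_{\rm S}=2$, $s_{\rm F}=1$ and $s=2/3$. For $\varepsilon=10^{-3}$, Theorem 1 guarantees the required domain for a pure scenario tree of depth $10$, which has $262{,}144$ leaves. Rule (7) gives $m=4$, $\delta=0.005$ and $N=13$. The tree then has $64$ leaves, and $P$ is needed only to accuracy of order $\delta$.

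Let instead $n=2$, $q=8$, $\lambda=0.95$ and $R=5$. Then $s\approx0.4985$, against $s_{\rm F}=0.5$. The guaranteed gain is thus small when $\sigma$ is close to one. Inclusion (8) still benefits from any faster convergence of the actual scenario domains.

## 7 Concluding remarks

A domain estimate was added to the feasibility and stability guarantees of HpTMPC. For a constant input matrix, it leads to a structure with the worst-case optimal vertex exponent (1), which is strictly below those of scenario trees and fixed templates.

The constants depend on the state dimension, and the implementation of Section 5.4 is an asymptotic construction. The polytopic input sets in the lower bounds depend on $\varepsilon$, so the optimal exponent for a single fixed system with polytopic constraints is not determined. This question, and the optimal exponent for scheduling-dependent input matrices, are topics for future research.
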